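# A MULTI-STEP INTERIOR POINT WARM-START ON POLYLOGARITHMIC TREES FOR TWO-STAGE STOCHASTIC LINEAR PROGRAMS WITH FIXED MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior point method for a stochastic linear program can be warm-started from a sequence of reduced scenario trees. The guarantees of Colombo and Grothey for such a scheme need balanced aggregations and a bound on the distance between successive trees. This bound vanishes with the barrier parameter $\mu$, so that for small $\mu$ no reduction is possible.

We remove these conditions by choosing each tree from the current iterate and changing the step that connects the trees. We consider two-stage problems with fixed technology and recourse matrices, $n$ variables in total and $\ell$ per scenario, and a starting point in the wide neighbourhood of the central path. Then $\lceil\log_2(1/\varepsilon)\rceil$ trees reduce $\mu$ by a factor $\varepsilon$, and every warm-start succeeds. A further $\lceil\log_2 n\rceil$ trees reach the narrow neighbourhood. Each tree requires one pass over the full scenario set and has at most $(C\log(\kappa n/\varepsilon))^{2\ell}$ scenarios, where $C$ is an absolute constant and $\kappa$ measures the spread of the starting point. With larger trees, the trade-off between their number and the logarithm of their size is optimal in the worst case, up to a constant factor, among schemes whose corrections are constant on clusters.

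**Keywords:** Stochastic Programming, Interior-point Methods, Warm-starting, Aggregation.

**Classification:** 90C51, 90C15.

## 1. Introduction

Let $P(\mathcal T)$ be a two-stage stochastic linear program on a tree $\mathcal T$ with $N$ scenarios. When $N$ is large, one would like an interior point method (IPM) to take its Newton steps on much smaller trees $\mathcal T^{(1)},\dots,\mathcal T^{(K)}$ and still arrive near an advanced point of the central path of $P(\mathcal T)$. We ask how far along the path this can be guaranteed, and how small the trees can be.

Colombo, Gondzio and Grothey [3] analysed the use of one reduced tree. Colombo and Grothey [4, Theorems 5.3 and 5.4] extended the analysis to a sequence of trees, for problems with full recourse in which only costs and right-hand sides are random. Write $d^{(k)}$ for the distance between the data of two successive trees, $n^{(k)}$ for the problem sizes and $\mu^{(k)}$ for the barrier parameters. Their conditions for a successful warm-start have the form

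$$
d^{(k)}\sqrt{|\mathcal T^{(k+1)}|}\le C_1\,\frac{n^{(k)}\mu^{(k)}}{(n^{(k+1)})^{5/4}}
\qquad\text{and}\qquad
d^{(k)}\sqrt{|\mathcal T^{(k+1)}|}\le C_2\Big(\frac{n^{(k)}\mu^{(k)}}{n^{(k+1)}}\Big)^{3/2}
$$

for the $\mathcal N_2$ and $\mathcal N_{-\infty}$ neighbourhoods respectively. The factors $C_1,C_2$ deteriorate with the size and the condition number of the full problem, and the aggregations have to be balanced. For small $\mu$, either condition forces the last reduced tree to retain every distinct scenario. We show below that the conditions can be weakened, but that the admissible distance for this scheme remains of order $\mu$.

Our contribution is a multi-tree scheme that needs no such condition. It clusters scenarios whose *current variables* agree up to a constant factor, however different their data may be. The reduced problem then supplies a *correction* to the current point. From a starting point in the wide neighbourhood of $P(\mathcal T)$, we prove that:

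- every warm-start succeeds, at any value of $\mu$, without assumptions on distance, balance, growth of the trees, conditioning or full recourse;
- each tree reduces $\mu$ by a prescribed factor that is independent of all dimensions, and no loss of centrality accumulates;
- for fixed second-stage dimension $\ell$ and a fixed reduction factor, the trees have polylogarithmic size.

In contrast to [4], the trees are generated during the run and need not be nested, and every step makes a pass over all scenarios. That pass solves no linear system. The bound on the tree size is exponential in $\ell$.

Several ingredients have precedents. Primal–dual aggregation of stochastic programs is studied in [15], and exact reduction of linear programs by partitions in [9]. The closest idea is that of Cao, Laird and Zavala [2], who cluster scenarios inside an IPM according to their influence on the problem, in order to precondition the full Newton system. Adaptive partition methods [13, 8] also choose clusters from the current solution. They do not follow the central path, and the guarantees in those papers are finite convergence and a number of rounds bounded by a power of $1/\varepsilon$. Our correction step is modelled on the full approximation scheme of nonlinear multigrid [1]. Repeatedly solving a rounded residual problem is the principle of iterative refinement; see [6] for linear programming. We know of no earlier result that combines trees of polylogarithmic size with a dimension-free rate along the central path.

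Section 2 fixes notation, and Section 3 collects facts about centrality. Section 4 treats one reduced tree. Section 5 contains the main theorem, its complexity and a lower bound. Section 6 lists the limitations.

## 2. Notation

A tree $\mathcal T$ consists of scenarios $(h_i,q_i)$ with probabilities $p_i>0$, $i=1,\dots,N$. The problem $P(\mathcal T)$ is

$$
\min\ c^Tx_0+\sum_{i=1}^Np_iq_i^Tx_i\quad\text{s.t.}\quad Ax_0=h_0,\quad Tx_0+Wx_i=h_i\ \ (i=1,\dots,N),\quad x\ge0, \tag{2.1}
$$

with $x_0\in\mathbb R^{n_0}$ and $x_i\in\mathbb R^\ell$. It has $n=n_0+N\ell\ge2$ variables. As in [4], the matrices $T$ and $W$ are the same in all scenarios. The dual constraints are

$$
A^Ty_0+\sum_{i=1}^NT^Ty_i+s_0=c,\qquad W^Ty_i+s_i=p_iq_i\ \ (i=1,\dots,N),\qquad s\ge0. \tag{2.2}
$$

Products, quotients, functions and inequalities of vectors are understood componentwise, and $e$ is the vector of ones. The index $i$ refers to scenarios and $j$ to scalar components.

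### 2.1. Interior point methods

Let $\mathcal F^0$ be the set of points $z=(x,y,s)$ that satisfy (2.1) and (2.2) with $x,s>0$, and put $\mu(z)=x^Ts/n$. The usual neighbourhoods of the central path are

$$
\begin{aligned}
\mathcal N_2(\vartheta)&=\{z\in\mathcal F^0:\ \|xs-\mu(z)e\|_2\le\vartheta\mu(z)\},\\
\mathcal N_{-\infty}(\gamma)&=\{z\in\mathcal F^0:\ xs\ge\gamma\mu(z)e\}.
\end{aligned}
$$

A *null direction* is a solution $(\Delta x,\Delta y,\Delta s)$ of the equations in (2.1) and (2.2) with zero right-hand sides. Every null direction satisfies

$$
\Delta x^T\Delta s=0. \tag{2.3}
$$

### 2.2. Aggregation and expansion

A partition $\mathcal C$ of the scenarios into clusters defines a reduced tree $\mathcal T^{\mathcal C}$, with one scenario for each $C\in\mathcal C$:

$$
p_C=\sum_{i\in C}p_i,\qquad (h_C,q_C)=\frac1{p_C}\sum_{i\in C}p_i(h_i,q_i).
$$

In formulae for variables we treat the root as an additional cluster $\{0\}$ with $p_0=1$. The *aggregate* $\bar z$ of a point $z$ of $P(\mathcal T)$ is given by

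$$
\bar x_C=\frac1{p_C}\sum_{i\in C}p_ix_i,\qquad(\bar y_C,\bar s_C)=\sum_{i\in C}(y_i,s_i). \tag{2.4}
$$

The *expansion* $Ez'$ of a point $z'$ of $P(\mathcal T^{\mathcal C})$ is given by

$$
(Ez')_i=(x'_C,\ y'_C/|C|,\ s'_C/|C|),\qquad i\in C.
$$

**Lemma 2.1.** *If $z\in\mathcal F^0$, then $\bar z$ is strictly feasible for $P(\mathcal T^{\mathcal C})$. If $\Delta z$ is a null direction of $P(\mathcal T^{\mathcal C})$, then $E\Delta z$ is a null direction of $P(\mathcal T)$.*

*Proof.* For the first claim, average the primal scenario equations over $C$ with weights $p_i/p_C$, and add up the dual ones. For the second, the equations of scenario $i\in C$ are those of $C$, with the dual equation divided by $|C|$. Both operations preserve the root variables and the sum of the scenario multipliers, and hence the root equations. □

On a reduced tree we count each cluster with its multiplicity. Thus $\mathcal N^{\mathcal C}_{-\infty}(\gamma)$ denotes the set of strictly feasible points of $P(\mathcal T^{\mathcal C})$ with

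$$
x_Cs_C\ge\gamma\,|C|\,\frac{x^Ts}{n}\,e\qquad\text{for all }C.
$$

This is the usual centrality condition applied to the expanded point.

## 3. Centrality and warm-starts

We measure the distance from the $\mu$-centre by the logarithmic barrier proximity (see [12]),

$$
\Psi_\mu(z)=\sum_{j=1}^n\psi(x_js_j/\mu),\qquad\psi(u)=u-1-\ln u.
$$

The function $\psi$ is convex and nonnegative, and $\psi(1)=0$.

**Lemma 3.1.** *Let $a,b,u,r>0$. Then*

1. $\psi(ab)=\psi(a)+\psi(b)+(a-1)(b-1)$;
2. $\psi(ru)\le2\psi(u)+2\ln^2r$ *if* $|\ln r|\le1/10$;
3. $\min\{1,\ln^2u\}\le3\psi(u)$.

*Proof.* Part 1 follows by expanding both sides. For part 2 put $\delta=r-1$, so that $|\delta|\le1.06\,|\ln r|$. We have

$$
\psi((1+\delta)u)+\psi((1-\delta)u)=2\psi(u)-\ln(1-\delta^2),
$$

and $-\ln(1-\delta^2)\le\delta^2/(1-\delta^2)\le2\ln^2r$. For part 3, note that $\psi(e^t)\ge t^2/2+t^3/6\ge t^2/3$ when $|t|\le1$, and that $\psi(e^t)$ increases as $t$ moves away from $0$. □

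**Lemma 3.2.** *Let $z\in\mathcal F^0$ and $\mu>0$.*

1. *If $\Psi_\mu(z)\le n/4$, then $\mu(z)\le1.9\mu$.*
2. *If $\Psi_\mu(z)\le0.03$, then $z\in\mathcal N_2(1/2)$.*
3. *If $0<\sigma\mu\le\mu^+\le\mu$, then $\Psi_{\mu^+}(z)\le\Psi_\mu(z)+(1/\sigma-1)\,n\mu(z)/\mu$.*

*Proof.* Let $v=xs/\mu$, with mean $\bar v=\mu(z)/\mu$. Part 1 follows from $\psi(\bar v)\le\Psi_\mu(z)/n$ and $\psi(1.9)>1/4$.

In part 2 we have $v\le1.3e$, because $\psi(1.3)>0.03$. Therefore

$$
\psi(v_j)=\int_1^{v_j}\frac{t-1}{t}\,dt\ge\frac{(v_j-1)^2}{2.6},
$$

and so $\|v-e\|_2\le0.28$. It follows that $\bar v\ge0.72$ and $\|v-\bar ve\|_2\le\|v-e\|_2\le\bar v/2$.

Part 3 follows from $\Psi_{\mu^+}(z)-\Psi_\mu(z)=(\mu/\mu^+-1)n\bar v+n\ln(\mu^+/\mu)$. □

On each reduced tree we move from the warm-start point to prescribed complementarity products. The next lemma is a version of the target-following method of Jansen, Roos, Terlaky and Vial [10].

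**Lemma 3.3.** *Let $z$ be a strictly feasible primal–dual point of a linear program with $\nu$ variables, and let $0<\epsilon\le1/4$. Suppose that all entries of $xs$ and of a target vector $\tau$ lie in $[\lambda_-,\lambda_+]$, where $\lambda_->0$. Then*

$$
O\big(\sqrt\nu\,\ln(\lambda_+/\lambda_-)+\ln(1/\epsilon)\big)
$$

*full Newton steps from $z$ give a strictly feasible point $z'$ with $\|\ln(x's'/\tau)\|_\infty\le\epsilon$.*

*Proof.* See the Appendix.

## 4. Warm-starting from one reduced tree

### 4.1. Results based on tree distance

We first determine how far the step of [3, 4] can be taken. From a point $z$ of the reduced problem it forms

$$
\hat x_i=x_C,\qquad(\hat y_i,\hat s_i)=\frac{p_i}{p_C}(y_C,s_C),\qquad i\in C.
$$

It then takes the *modification step*, which is the Newton step that removes the residuals in $P(\mathcal T)$ subject to $\hat s\Delta x+\hat x\Delta s=0$.

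In this subsection only, assume that $W$ has full row rank. Put

$$
R_D=DW^T(WDW^T)^{-1},\qquad\chi=\sup_D\max\{\|R_D\|_2,\ \|I-R_DW\|_2\},
$$

where $D$ ranges over the positive diagonal matrices. By Stewart's theorem [14], $\sup_D\|R_D\|_2$ is finite. Hence $\chi$ is finite and depends only on $W$. Let $\bar n$ be the number of variables of the reduced problem, and put

$$
d=\max_{C,\,i\in C}\big(\|h_i-h_C\|_2+\|q_i-q_C\|_2\big),\qquad\rho=\frac n{\bar n}\min_{C,\,i\in C}\frac{p_i}{p_C}.
$$

**Proposition 4.1.** *Let $z$ be strictly feasible for $P(\mathcal T^{\mathcal C})$, with $\mu=x^Ts/\bar n$, $xs\ge\gamma\mu e$ and $x,s\le Be$. If $\gamma>0$, $0<\beta<1$ and*

$$
d\le\frac{\beta\gamma\mu}{\chi B},
$$

*then the modification step leads to a point of $\mathcal N_{-\infty}((1-\beta^2)\rho\gamma)$.*

*Proof.* See the Appendix.

Compared with [4, Theorem 4.5], this removes the factors $\sqrt N$ and $(n/\bar n)^{3/2}$ and replaces $\mu^{3/2}/B^2$ by $\mu/B$. The constant $\chi$ takes the place of $\|W^T(WW^T)^{-1}\|_2$.

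The linear dependence on $\mu$ cannot be improved. Take $T=0$, $W=(1,-1)$, $q_1=q_2=(1,1)^T$, and merge two equally likely scenarios with right-hand sides $\pm d$. The reduced $\mu$-centre has $x_C=(\mu,\mu)$ and $s_C=(1,1)$. The modification step is $\Delta x_i=\pm(d/2,-d/2)$, which destroys positivity when $d\ge2\mu$. We therefore change both the clustering and the step.

### 4.2. Clustering by the iterate

Fix $z\in\mathcal F^0$, a target $\mu>0$ and $0<\theta\le1/50$. Put

$$
v=xs/\mu,\qquad\omega(t)=\min\{1,\max\{|t|,n^{-1/2}\}\}.
$$

**Definition 4.2.** *A partition is **$\theta$-fine** for $(z,\mu)$ if any two scenarios $i,i'$ in the same cluster satisfy*

$$
|\ln x_i-\ln x_{i'}|\le\tfrac\theta2\,e,\qquad|\ln v_i-\ln v_{i'}|\le\tfrac\theta2\,\omega(\ln v_i).
$$

These conditions imply $|\ln s_i-\ln s_{i'}|\le\theta e$. The factor $\omega$ gives a finer resolution to products that are already close to $\mu$. This will allow us to reach the $\mathcal N_2$ neighbourhood.

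To construct such a partition, let $G(t)=\int_0^td\xi/\omega(\xi)$. Put two scenarios in the same cluster when they agree in all the $2\ell$ integers

$$
\big\lfloor 2\ln(x_{ij})/\theta\big\rfloor,\qquad\big\lfloor3G(\ln v_{ij})/\theta\big\rfloor,\qquad j=1,\dots,\ell. \tag{4.1}
$$

**Lemma 4.3.** *The partition (4.1) is $\theta$-fine. Suppose that $L\ge2\ln n$, and that $|\ln(x_{ij}/x_{i'j})|\le L$ and $|\ln v_{ij}|\le L$ for all scenarios $i,i'$ and all $j$. Then it has at most $(5L/\theta)^{2\ell}$ clusters.*

*Proof.* The first condition of Definition 4.2 is immediate. For the second, suppose that $|G(t)-G(t')|\le\theta/3$. Since $\omega$ is 1-Lipschitz,

$$
\frac\theta3\ge\frac{|t-t'|}{\omega(t)+|t-t'|},\qquad\text{so}\qquad|t-t'|\le\frac\theta{3-\theta}\,\omega(t)\le\frac\theta2\,\omega(t).
$$

The function $G$ is odd and increasing. As $L\ge1$, we have $G(L)=L+\frac12\ln n\le\frac54L$. For each $j$, the first integer in (4.1) therefore takes at most $2L/\theta+2\le3L/\theta$ values, and the second at most $7.5L/\theta+2\le8L/\theta$. The product of these two bounds is less than $(5L/\theta)^2$. □

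### 4.3. Results for the two-tree scheme

**Algorithm 1** (Two-tree correction)

**Require:** $z\in\mathcal F^0$, a target $\mu>0$, and a partition $\mathcal C$ that is $\theta$-fine for $(z,\mu)$.

1. Form $\mathcal T^{\mathcal C}$ and the warm-start point $\bar z$ of (2.4).
2. In each cluster, including the root, choose a member $i(C)$ and set $\tau_C=\bar x_C\bar s_C/v_{i(C)}$.
3. From $\bar z$, use Lemma 3.3 to find a strictly feasible point $z'$ of $P(\mathcal T^{\mathcal C})$ with $\|\ln(x's'/\tau)\|_\infty\le\theta/\sqrt n$.
4. Return $z^+=z+e^{-\theta}E(z'-\bar z)$.

The target $\tau_C$ is close to $|C|\mu e$. It is adjusted so that a point on the $\mu$-centre needs no correction. The next theorem makes no assumption on the centrality of $z$ or on the ratio $\mu/\mu(z)$.

**Theorem 4.4.** *Let $0<\theta\le1/50$. For every input as above, Algorithm 1 returns a point $z^+\in\mathcal F^0$ with*

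$$
x^+s^+\ge e^{-6\theta}\mu\,e\qquad\text{and}\qquad\Psi_\mu(z^+)\le11\theta\,\Psi_\mu(z)+9\theta^2. \tag{4.2}
$$

*Proof.* Write $E\bar z=(\tilde x,\tilde y,\tilde s)$ and $Ez'=(\check x,\check y,\check s)$. On each cluster, $\tilde x$ is a convex combination of the $x_i$, and $\tilde s$ is a convex combination of the $s_i$. Hence

$$
e^{-\theta}\le\tilde x_j/x_j\le e^\theta,\qquad e^{-\theta}\le\tilde s_j/s_j\le e^\theta\qquad(j=1,\dots,n). \tag{4.3}
$$

Define vectors in $\mathbb R^n$ by

$$
a=\tilde x/\check x,\qquad b=\tilde s/\check s,\qquad r=v/(ab),\qquad w=\check x\check s/\mu.
$$

On cluster $C$ we have $ab=v_{i(C)}\tau_C/(x'_Cs'_C)$. Definition 4.2 and step 3 therefore give

$$
|\ln r_j|\le\tfrac\theta2\,\omega(\ln v_j)+\theta/\sqrt n\le2\theta\,\omega(\ln v_j)\le2\theta. \tag{4.4}
$$

Abbreviate $\Psi=\Psi_\mu(z)$. Since $\omega(t)^2\le\min\{1,t^2\}+1/n$, Lemma 3.1(3) yields

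$$
\Lambda:=\sum_j\ln^2r_j\le4\theta^2(3\Psi+1). \tag{4.5}
$$

Also $w=r\tilde x\tilde s/(xs)$, so (4.3) and (4.4) give

$$
e^{-4\theta}\le w_j\le e^{4\theta}. \tag{4.6}
$$

*Feasibility.* By Lemma 2.1, $E(z'-\bar z)$ is a null direction. Thus $z^+$ satisfies the equations of $P(\mathcal T)$. Put

$$
\alpha_j=1-e^{-\theta}\tilde x_j/x_j,\qquad\beta_j=1-e^{-\theta}\tilde s_j/s_j.
$$

By (4.3), both numbers lie in $[0,1-e^{-2\theta}]\subseteq[0,2\theta]$. Step 4 can be written as

$$
x_j^+=\frac{x_j}{a_j}(1-\alpha_j+\alpha_ja_j)>0,\qquad s_j^+=\frac{s_j}{b_j}(1-\beta_j+\beta_jb_j)>0.
$$

So $z^+\in\mathcal F^0$, and

$$
x_j^+s_j^+/\mu=r_ju_j,\qquad u_j:=(1-\alpha_j+\alpha_ja_j)(1-\beta_j+\beta_jb_j). \tag{4.7}
$$

Since $u_j\ge e^{-4\theta}$ and $r_j\ge e^{-2\theta}$, the first inequality in (4.2) follows.

*Contraction.* Applying (2.3) to $E(z'-\bar z)$ gives $\sum_jw_j(a_j-1)(b_j-1)=0$. By Lemma 3.1(1), this says

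$$
\sum_jw_j\big(\psi(a_j)+\psi(b_j)\big)=\sum_jw_j\psi(a_jb_j).
$$

With (4.6) we obtain

$$
\sum_j\big(\psi(a_j)+\psi(b_j)\big)\le e^{8\theta}\sum_j\psi(a_jb_j). \tag{4.8}
$$

Since $ab=v/r$, Lemma 3.1(2) gives

$$
\sum_j\psi(a_jb_j)\le2\Psi+2\Lambda. \tag{4.9}
$$

The number $u_j$ is a convex combination of $1$, $a_j$, $b_j$ and $a_jb_j$. The weights of the last three are at most $2\theta$, $2\theta$ and $4\theta^2$. Convexity of $\psi$, together with (4.8) and (4.9), gives

$$
\sum_j\psi(u_j)\le(2\theta e^{8\theta}+4\theta^2)\sum_j\psi(a_jb_j)\le5\theta(\Psi+\Lambda),
$$

where we used $2e^{8\theta}+4\theta\le2.5$. Finally, (4.7), Lemma 3.1(2) and (4.5) give

$$
\Psi_\mu(z^+)\le10\theta(\Psi+\Lambda)+2\Lambda\le10\theta\Psi+8.8\,\theta^2(3\Psi+1)\le11\theta\Psi+9\theta^2.\qquad\square
$$

The ratios $a_j$ and $b_j$ may be arbitrarily far from $1$. Thus the step is not confined to a small ball in the local norm, and no factor $\sqrt n$ enters the rate.

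## 5. Warm-start on a sequence of trees

We now repeat the correction for a given sequence of barrier parameters.

**Algorithm 2** (Multi-tree warm-start)

**Require:** $z^{(0)}\in\mathcal F^0$, a factor $0<\sigma\le1/2$, and values $\mu^{(0)}=\mu(z^{(0)}),\mu^{(1)},\dots,\mu^{(K)}$ with $\sigma\mu^{(k-1)}\le\mu^{(k)}\le\mu^{(k-1)}$.

Set $\theta=\sigma/100$. For $k=1,\dots,K$:

1. Form the partition $\mathcal C^{(k)}$ of (4.1) for $(z^{(k-1)},\mu^{(k)})$. Let $\mathcal T^{(k)}$ be its reduced tree.
2. Apply Algorithm 1 to $z^{(k-1)}$, $\mu^{(k)}$ and $\mathcal C^{(k)}$, and call the result $z^{(k)}$.

Let $n^{(k)}$ be the number of variables of $P(\mathcal T^{(k)})$. Define

$$
\kappa=\max_{i,i'\ge1,\ j\le\ell}\frac{x^{(0)}_{ij}}{x^{(0)}_{i'j}},\qquad L=\ln\frac{900\,\kappa\,n^2\mu^{(0)}}{\mu^{(K)}},\qquad J=\Big\lceil\frac{\ln n}{\ln(1/\sigma)}\Big\rceil.
$$

The following is our main result.

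**Theorem 5.1.** *Consider any problem of the form (2.1), and let $z^{(0)}\in\mathcal N_{-\infty}(0.1)$. Then all warm-starts in Algorithm 2 are successful. More precisely, for $k=1,\dots,K$:*

1. *The point $z^{(k)}$ lies in the neighbourhood $\mathcal N_{-\infty}(1/2)$ of the full problem, and $0.97\mu^{(k)}\le\mu(z^{(k)})\le1.9\mu^{(k)}$.*
2. *If $k>J$ and $\mu^{(k)}=\mu^{(k-J)}$, then $z^{(k)}\in\mathcal N_2(1/2)$.*
3. *The warm-start point on $\mathcal T^{(k)}$ is strictly feasible, and for $k\ge2$ it lies in $\mathcal N^{\mathcal C^{(k)}}_{-\infty}(1/2)$. The solve on $\mathcal T^{(k)}$ takes $O\big(\sqrt{n^{(k)}}\ln(n/\sigma)\big)$ Newton steps, with an absolute constant.*
4. *The number of scenarios of $\mathcal T^{(k)}$ is at most $\min\{N,\ (500L/\sigma)^{2\ell}\}$.*

*Proof.* Note that $\theta\le1/200$.

*Part 1.* We prove by induction that

$$
\Psi_{\mu^{(k)}}(z^{(k-1)})\le2n/\sigma\qquad\text{and}\qquad\Psi_{\mu^{(k)}}(z^{(k)})\le n/4. \tag{5.1}
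$$

The first inequality implies the second, since Theorem 4.4 gives the bound $0.22n+9\theta^2\le n/4$.

For $k=1$ we have $\Psi_{\mu^{(0)}}(z^{(0)})\le n\ln10$. Lemma 3.2(3) then gives

$$
\Psi_{\mu^{(1)}}(z^{(0)})\le n(\ln10+1/\sigma-1)\le2n/\sigma.
$$

For $k\ge2$, the induction hypothesis and parts 1 and 3 of Lemma 3.2 give

$$
\Psi_{\mu^{(k)}}(z^{(k-1)})\le n/4+1.9n(1/\sigma-1)\le2n/\sigma.
$$

This proves (5.1). Theorem 4.4 and Lemma 3.2(1) now yield

$$
x^{(k)}s^{(k)}\ge e^{-6\theta}\mu^{(k)}e\ge0.97\mu^{(k)}e,\qquad\mu(z^{(k)})\le1.9\mu^{(k)}. \tag{5.2}
$$

Since $0.97/1.9>1/2$, part 1 follows.

*Part 2.* Start from $\Psi_{\mu^{(k)}}(z^{(k-J)})\le n/4$ and apply Theorem 4.4 $J$ times. As $(11\theta)^J=(0.11\sigma)^J\le0.11/n$, we get

$$
\Psi_{\mu^{(k)}}(z^{(k)})\le\frac{0.11}4+\frac{9\theta^2}{1-11\theta}<0.03.
$$

Lemma 3.2(2) applies.

*Part 3.* Strict feasibility is Lemma 2.1. By (4.3), the complementarity products of the expanded warm-start point are within a factor $e^{2\theta}$ of those of $z^{(k-1)}$. For $k\ge2$, (5.2) shows that the ratio of their minimum to their mean is at least $e^{-10\theta}/1.9\ge1/2$.

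For every $k\ge1$, the vector $v=x^{(k-1)}s^{(k-1)}/\mu^{(k)}$ satisfies

$$
0.1\le v_j\le2n\,\mu^{(k-1)}/\mu^{(k)}\le2n/\sigma. \tag{5.3}
$$

By (4.3), the entries of $\tau_C$ are within a factor $e^{2\theta}$ of $|C|\mu^{(k)}$. Moreover $\bar x_C\bar s_C=\tau_Cv_{i(C)}$. Hence Lemma 3.3 applies with $\lambda_+/\lambda_-=O(n^2/\sigma)$ and $\epsilon=\theta/\sqrt n$, which gives the stated number of steps.

*Part 4.* Let $z=z^{(k-1)}$. Applying (2.3) to $z-z^{(0)}$ gives

$$
x^Ts^{(0)}+s^Tx^{(0)}=x^Ts+n\mu^{(0)}\le3n\mu^{(0)}.
$$

All terms on the left are positive. Also $x_j^{(0)}s_j^{(0)}\ge0.1\mu^{(0)}$ and $x_js_j\ge0.1\mu^{(K)}$. Therefore

$$
\frac{\mu^{(K)}}{30n\mu^{(0)}}\le\frac{x_js_j}{x_j^{(0)}s_j}=\frac{x_j}{x_j^{(0)}}=\frac{x_js_j^{(0)}}{x_j^{(0)}s_j^{(0)}}\le30n.
$$

It follows that $|\ln(x_{ij}/x_{i'j})|\le L$ for any two scenarios. By (5.3) we also have $|\ln v_j|\le L$. Lemma 4.3 with $\theta=\sigma/100$ completes the proof. □

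**Remark 1.** If no starting point is known, a standard big-$M$ construction supplies one and preserves the form (2.1). Write the problem as $\min\{\mathbf c^Tx:\mathbf Ax=\mathbf b,\ x\ge0\}$. Let $\xi$ be any solution of $\mathbf A\xi=\mathbf b$, and take $\Omega>4\max\{\|\xi\|_\infty,\|\mathbf c\|_\infty\}$. The problem

$$
\min\ \mathbf c^Tx+\Omega e^Tu\quad\text{s.t.}\quad\mathbf A(x-u)=\mathbf b,\quad x+w=\Omega e,\quad x,u,w\ge0
$$

has fixed matrices and $3\ell$ variables per scenario. Take

$$
(x,u,w)=\big(\tfrac\Omega2e+\xi,\ \tfrac\Omega2e,\ \tfrac\Omega2e-\xi\big),
$$

with multipliers $0$ and $-\frac\Omega2e$ for the two groups of equations. All products lie in $[\Omega^2/16,9\Omega^2/16]$, so this point is in $\mathcal N_{-\infty}(0.1)$, with $\kappa\le3$. Suppose that $\Omega$ also exceeds $\|x^*\|_\infty$ and $\|\mathbf A^Ty^*\|_\infty$ for some optimal pair $(x^*,y^*)$. Then complementary slackness shows that every optimal solution has $u=0$ and solves the original problem.

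### 5.1. Complexity analysis

For a target $\mu^*<\mu^{(0)}$, choose $\mu^{(k)}=\max\{\mu^*,\sigma^k\mu^{(0)}\}$. Theorem 5.1 gives a point of $\mathcal N_{-\infty}(1/2)$ with $\mu(z)\le1.9\mu^*$ after

$$
\Big\lceil\frac{\ln(\mu^{(0)}/\mu^*)}{\ln(1/\sigma)}\Big\rceil \tag{5.4}
$$

trees, and a point of $\mathcal N_2(1/2)$ after $J$ more. The case $\sigma=1/2$ gives the bounds in the abstract.

We count real arithmetic operations, including elementary functions and rounding, at unit cost. The clusters are found by radix sorting the integers (4.1), in $O(\ell(N+L/\sigma))$ operations. Aggregation and correction are linear in the length of the data and iterate vectors. All Newton systems belong to reduced trees.

**Corollary 5.2.** *Fix the dimensions of $A,T,W$ and a constant $c_0$. Suppose that $z^{(0)}\in\mathcal N_{-\infty}(0.1)$, $\mu^*<\mu^{(0)}$ and $\kappa\mu^{(0)}/\mu^*\le N^{c_0}$. Then a point $z\in\mathcal N_2(1/2)$ with $\mu(z)\le1.9\mu^*$ can be computed with $O(1)$ trees and $O(N)$ operations in total.*

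*Proof.* Take $\sigma=\min\{1/2,N^{-1/(8\ell)}\}$. Both (5.4) and $J$ are bounded independently of $N$, and $L=O(\ln N)$. Each tree has at most $M=O(N^{1/4}\ln^{2\ell}N)$ scenarios. Even with dense linear algebra, its solve costs $O(M^{3.5}\ln N)=o(N)$ operations. The remaining work is $O(N)$ per tree. □

Under the same assumptions, the standard bound for a short-step method is $O(\sqrt N\ln N)$ Newton steps on the full tree. Linear or near-linear solvability of related structured linear programs is known by other techniques [11, 16, 5, 7]. The corollary shows that a warm-start scheme reaches an advanced central point in linear time, with a bounded number of passes.

We finally show that the trade-off in Theorem 5.1 is optimal for schemes of this kind. Call a step an *$M$-cluster correction* if the vectors $x_i^+-x_i$, $i=1,\dots,N$, take at most $M$ distinct values. The clusters and the corrections may be chosen in any way.

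**Theorem 5.3.** *Let $m,g\ge1$ be integers, and put $\ell=2m$, $N=g^m$ and $\varepsilon=1/(7mg)$. There is a problem (2.1) with a point $z^{(0)}\in\mathcal N_{-\infty}(1/2)$ and $\kappa\le2$ that has the following property. If $K$ successive $M$-cluster corrections lead from $z^{(0)}$ to a feasible point $z$ with $\mu(z)\le\varepsilon\mu(z^{(0)})$, then*

$$
K\ln M\ge\ln\frac N2=\frac\ell2\ln\frac2{7\ell\varepsilon}-\ln2.
$$

*Proof.* Take $n_0=1$, $A=h_0=1$, $c=1/N$, $T=0$, $W=[I_m,-I_m]$, $q_i=e$ and $p_i=1/N$. Let the $h_i$ run through the grid $\{1/g,2/g,\dots,1\}^m$. Start from

$$
x_0=1,\qquad x_i=(e+h_i/2,\ e-h_i/2),\qquad y=0,\qquad s=e/N.
$$

This point has $\mu(z^{(0)})=1/N$, lies in $\mathcal N_{-\infty}(1/2)$, and has $\kappa\le2$.

The final point has the form $x_i=(h_i+w_i,w_i)$ with $w_i\ge0$. Its objective exceeds the optimal value by $\frac2N\sum_i\|w_i\|_1$. This excess is at most the duality gap, and hence at most $n\varepsilon/N\le3m\varepsilon$. So at least $N/2$ scenarios satisfy

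$$
\|w_i\|_1\le3m\varepsilon<\frac1{2g}.
$$

If two of these scenarios have received the same total correction, then $w_i+h_i/2=w_{i'}+h_{i'}/2$. Since $w_i,w_{i'}\ge0$, this gives $\|h_i-h_{i'}\|_\infty<1/g$, and so $i=i'$. There are at most $M^K$ distinct total corrections. Therefore $M^K\ge N/2$. □

For comparison, run Algorithm 2 on this instance with $\mu^*=\varepsilon\mu^{(0)}/2$, where $g\ge14m$. Choose any $\sigma$ with $\varepsilon/2\le\sigma\le1/(500L)$; this range is nonempty for large $g$. Theorem 5.1 and (5.4) give

$$
\ln M\le4\ell\ln(1/\sigma),\qquad K\le\frac{2\ln(2/\varepsilon)}{\ln(1/\sigma)},\qquad\text{so}\qquad K\ln M\le8\ell\ln(2/\varepsilon)\le32\ln N.
$$

This matches Theorem 5.3 up to an absolute constant. In particular, within this class of schemes the exponent $2\ell$ in Theorem 5.1 cannot be replaced by $o(\ell)$.

The case $K=1$ shows what is gained by using several trees. On this instance a single correction needs at least $N/2$ clusters. For fixed $\ell$, a sequence of $O(\ln N)$ corrections needs only polylogarithmically many clusters each.

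## 6. Limitations

The size bound in Theorem 5.1 is useful when the number of scenarios is very large in relation to the second-stage dimension. For problems with the dimensions tested in [4], it exceeds $N$. The other conclusions still hold there, but no saving is guaranteed. We have not optimised the constants or carried out numerical experiments.

Theorem 5.3 concerns corrections that are constant on clusters. It does not cover methods that solve a separate system for each scenario, such as the modification step of Section 4.1. Finally, Lemma 2.1 uses the two-stage structure and the common matrices $T$ and $W$. Random matrices and problems with more stages remain open.

## References

[1] A. Brandt, *Multi-level adaptive solutions to boundary-value problems*, Math Comp, 31 (1977), pp. 333–390.

[2] Y. Cao, C. D. Laird, and V. M. Zavala, *Clustering-based preconditioning for stochastic programs*, Comput Optim Appl, 64 (2016), pp. 379–406.

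[3] M. Colombo, J. Gondzio, and A. Grothey, *A warm-start approach for large-scale stochastic linear programs*, Math Program, 127 (2011), pp. 371–397.

[4] M. Colombo and A. Grothey, *A multi-step interior point warm-start approach for large-scale stochastic linear programming*, preprint, Optimization Online, 2009.

[5] J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin, and R. Weismantel, *Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity*, arXiv:2012.11742, 2020.

[6] D. Dadush, B. Natura, and L. A. Végh, *Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers*, arXiv:2009.04942, 2020.

[7] S. Dong, Y. T. Lee, and G. Ye, *A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path*, in Proceedings of the 53rd ACM Symposium on Theory of Computing, 2021.

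[8] M. Forcier and V. Leclère, *Generalized adaptive partition-based method for two-stage stochastic linear programs: geometric oracle and analysis*, Oper Res Lett, 50 (2022), pp. 452–457.

[9] M. Grohe, K. Kersting, M. Mladenov, and E. Selman, *Dimension reduction via colour refinement*, arXiv:1307.5697, 2013.

[10] B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial, *Primal-dual target-following algorithms for linear programming*, Ann Oper Res, 62 (1996), pp. 197–231.

[11] N. Megiddo, *Linear programming in linear time when the dimension is fixed*, J ACM, 31 (1984), pp. 114–127.

[12] C. Roos, T. Terlaky, and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, Wiley, Chichester, 1997.

[13] Y. Song and J. Luedtke, *An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse*, SIAM J Optim, 25 (2015), pp. 1344–1367.

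[14] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl, 112 (1989), pp. 189–193.

[15] S. E. Wright, *Primal-dual aggregation and disaggregation for stochastic linear programs*, Math Oper Res, 19 (1994), pp. 893–908.

[16] E. Zemel, *An O(n) algorithm for the linear multiple choice knapsack problem and related problems*, Inform Process Lett, 18 (1984), pp. 123–128.

## Appendix A

*Proof of Lemma 3.3.* For a target vector $t>0$ with smallest entry $t_{\min}$, put

$$
\delta(z,t)=\frac{\|(xs-t)/\sqrt t\,\|_2}{\sqrt{t_{\min}}}.
$$

Then $\|xs/t-e\|_\infty\le\delta(z,t)$. Suppose that $\delta=\delta(z,t)\le1/2$, so that $xs\ge t/2$.

The Newton step is the null direction with $s\Delta x+x\Delta s=t-xs$. The vectors $\Delta x\sqrt{s/x}$ and $\Delta s\sqrt{x/s}$ are orthogonal, and their sum is $(t-xs)/\sqrt{xs}$. Hence

$$
\|\Delta x\Delta s\|_1\le\tfrac12\big\|(t-xs)/\sqrt{xs}\big\|_2^2\le\delta^2t_{\min}.
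$$

For a step length $\alpha\in[0,1]$, the products are

$$
(1-\alpha)xs+\alpha t+\alpha^2\Delta x\Delta s\ge t/4>0.
$$

By continuity the full step is strictly feasible. Its products are $t+\Delta x\Delta s$, so $\delta(z+\Delta z,t)\le\delta^2$.

Let $t^0$ be the vector of initial products, and let $\eta=1/(8\sqrt\nu)$. First follow the targets $\max\{t^0,\lambda e\}$ as $\lambda$ increases from $\lambda_-$ to $\lambda_+$. Then follow the targets $\max\{\tau,\lambda e\}$ as $\lambda$ decreases from $\lambda_+$ to $\lambda_-$. Change $\lambda$ by a factor of at most $1+\eta$ each time. This gives $O(1+\sqrt\nu\ln(\lambda_+/\lambda_-))$ targets leading from $t^0$ to $\tau$.

Consecutive targets $t,t'$ satisfy $t\le(1+\eta)t'$ and $\|t-t'\|_\infty\le\eta t'_{\min}$. If $\delta(z,t)\le1/4$, it follows that

$$
\delta(z,t')\le(1+\eta)\delta(z,t)+\eta\sqrt\nu\le\tfrac9{32}+\tfrac18<\tfrac12.
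$$

One Newton step per target therefore maintains $\delta\le1/4$. At the last target, $O(\ln(1/\epsilon))$ further steps give $\delta\le\epsilon/2$, and hence $\|\ln(x's'/\tau)\|_\infty\le\epsilon$. □

*Proof of Proposition 4.1.* The expanded point satisfies the root equations. Set the root components of the step to zero, and for $i\in C$ solve

$$
W\Delta x_i=h_i-h_C,\qquad W^T\frac{\Delta y_i}{p_i}+\frac{\Delta s_i}{p_i}=q_i-q_C,\qquad\frac{s_C}{p_C}\Delta x_i+x_C\frac{\Delta s_i}{p_i}=0.
$$

This is a nonsingular system for $(\Delta x_i,\Delta y_i/p_i,\Delta s_i/p_i)$, and its matrix depends only on $C$. Its right-hand sides have $p$-weighted mean zero over $C$. Thus $\sum_{i\in C}\Delta y_i=0$, and the dual root equation is preserved. The components $(\Delta x,\Delta s)$ of a Newton step are unique, so we have found the modification step.

With $D=\operatorname{diag}(x_C/s_C)$, solving the system gives

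$$
u_i:=\frac{\Delta x_i}{\hat x_i}=-\frac{\Delta s_i}{\hat s_i}=\frac{R_D(h_i-h_C)}{x_C}-p_C\,\frac{(I-R_DW)^T(q_i-q_C)}{s_C}.
$$

All entries of $x_C$ and $s_C$ are at least $\gamma\mu/B$. Hence $\|u_i\|_\infty\le\chi dB/(\gamma\mu)\le\beta$.

The full step is therefore strictly feasible. It leaves the root products unchanged and multiplies every other product by a factor $1-u_{ij}^2\in[1-\beta^2,1]$. Before the step, all products are at least $\gamma\mu\min(p_i/p_C)$, and their mean is $\bar n\mu/n$. After the step, the ratio of the smallest product to the mean is thus at least $(1-\beta^2)\rho\gamma$. □
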